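# A Feedback Plateau in the Mean Estimation-Induced Outage Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimation-induced outage capacity treats the channel estimate as given. We ask how large its mean can be when the estimate must be produced inside a coherence block of $T$ symbols, by arbitrary signalling and one feedback message of $B$ bits sent at a scheduled time. We consider affine families of positive discrete memoryless channels with a common capacity-achieving input, under the regularity conditions of Section 2.1. Suppose that the capacity-achieving output distribution does not identify the state, as for the binary symmetric channel. For $B$ up to a small constant times $T$, we prove that the gap to the limiting rate has exact order

$$2^{-B}+\min\Big\{\Big(\frac{\log T}{T}\Big)^{1/3},\Big(\frac{\log T}{B}\Big)^{1/2}\Big\}.$$

Thus $T^{2/3}$ feedback bits are worth no more, up to a constant factor, than $\frac13\log_2T$ bits, and in this range no blind or code-aided estimator improves on the order attained by pilots. The plateau disappears if the output distribution identifies the state, or if the receiver may choose the time of its message.

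## 1. Introduction

A transmitter facing an unknown channel selects its rate from an estimate of the state. Piantanida, Matz and Duhamel [1] required that, given the estimate, decoding be reliable with probability at least $1-\gamma$. They measured performance by the mean of the resulting rate, and compared training lengths and feedback rates numerically. Their estimate comes from a training sequence whose duration is not charged to the rate.

Once the training is charged, a question arises: *what is the best estimate that a coherence block can supply?* With $N$ pilots, a fraction $N/T$ of the block is lost and the estimation error is about $N^{-1/2}$. This suggests a gap near $T^{-1/3}$. Pilots, however, are only one option. The first symbols could carry data, with the state inferred from parity checks [2] or superimposed layers. The receiver could also return a digest of what it received, which the transmitter would compare with what it sent. A converse has to cover all such schemes.

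We first recall the closest work. The cost of training, and the gain from processing pilots and data jointly, have been studied for the receiver's knowledge of a fading channel [3], [4]. Rateless schemes adapt to an unknown channel when feedback may be sent at times that depend on the outputs [5], [6]. The outputs of good codes are known to resemble the capacity-achieving output distribution [7], [8]. Hadar, Liu, Polyanskiy and Shayevitz [9] showed that two terminals holding i.i.d. symmetric binary or Gaussian sequences can estimate their correlation with variance of order $1/B$ using $B$ bits, and no better. Their bound does not apply directly here, because our transmitter designs its sequence, and with pilots it needs only a logarithmic number of feedback bits.

We extend the method of [9] to an arbitrary transmitted sequence. The extension charges the divergence of the output from the capacity-achieving distribution at the same price, up to a constant, as feedback bits. That divergence is in turn paid for in rate. To our knowledge, the resulting converse and the plateau are new.

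Section 2 states the problem and the coding theorem, which is proved in Section 3. Section 4 discusses the binary symmetric channel (BSC). Two auxiliary results are proved in the Appendix. Logarithms are to base 2.

## 2. Problem Statement and Main Result

### 2.1 Problem Definition

The alphabets $\mathscr X,\mathscr Y$ are finite, with $|\mathscr X|\ge2$. The state $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. Its density $\psi$ is bounded between two positive constants on $\Theta$. The map $\theta\mapsto W_\theta$ is injective and affine, from $\mathbb R^d$ to matrices with unit row sums. We assume throughout:

* **(A1)** For $\theta\in\Theta$, all entries of $W_\theta$ are positive. For at least one such $\theta$, its rows are linearly independent.
* **(A2)** One input probability mass (PM) $P$ of full support achieves the capacity $C(\theta)$ of $W_\theta$ for every $\theta\in\Theta$.
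* **(A3)** For some $\theta_0\in\mathbb R^d$, possibly outside $\Theta$, every row of $W_{\theta_0}$ equals the same positive PM $Q_0$.

Put $Q_\theta=PW_\theta$. The family is *visible* if $\theta\mapsto Q_\theta$ is injective, and *hidden* otherwise.

Hidden families include the BSC and the $q$-ary symmetric channel on an interval of noise levels. They also include additive noise on a finite abelian group, with the noise PM ranging over any full-dimensional convex body of positive PMs.

The message $M$ is an infinite sequence of fair bits, and the transmitter has private randomness $\omega$. The state is constant over the block, and $\theta,M,\omega$ are independent. A *$(T,B)$-scheme* fixes $N\le T$ and operates as follows.

1. The transmitter sends $X^N$, an arbitrary function of $(M,\omega)$.
2. The receiver returns $F=f(Y^N)\in\{0,1\}^B$ without error.
3. The transmitter declares an estimate $\hat\theta$, a finite-valued function of $(M,\omega,F)$. The estimate determines a number of bits $k(\hat\theta)$ and the rate $R=k(\hat\theta)/T$.
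4. The transmitter sends $T-N$ further symbols, which depend on $(M,\omega,F)$. The decoder maps $Y^T$ to a binary string.

Let $\mathcal S$ be the event that this string consists of the first $k(\hat\theta)$ bits of $M$. Let $e(\hat\theta,\theta)=\Pr(\mathcal S^c\mid\hat\theta,\theta)$. Fix $0<\epsilon,\gamma<1$. As in [1], but with the error averaged over messages, we require

$$\Pr\big(e(\hat\theta,\theta)\le\epsilon\mid\hat\theta\big)\ge1-\gamma\quad\text{for every value of }\hat\theta. \tag{1}$$

The *optimal mean outage rate* $\bar C_T(B)$ is the supremum of $E[R]$ over $(T,B)$-schemes satisfying (1). The *optimal throughput* $\bar S_T(B)$ is the supremum of $E[R\,1_{\mathcal S}]$ over all $(T,B)$-schemes.

### 2.2 Coding Theorem

Let $c$ be the $\gamma$-quantile of $C(\theta)$, which is unique by Lemma 3.2. Define

$$C^\star=E[C(\theta)\mid C(\theta)\ge c],\qquad \rho(T,B)=2^{-B}+\min\Big\{\Big(\frac{\log T}{T}\Big)^{1/3},\Big(\frac{\log T}{B}\Big)^{1/2}\Big\}.$$

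All constants below depend only on the family, $\psi$, $\epsilon$ and $\gamma$.

**Theorem 2.1.** *Let the family satisfy (A1)–(A3) and be hidden. There are $a_1,a_2,b>0$ such that, for all large $T$ and all $1\le B\le bT$,*

$$a_1\,\rho(T,B)\;\le\;C^\star-\bar C_T(B)\;\le\;a_2\,\rho(T,B). \tag{2}$$

*If $\min_\Theta C>0$, the same bounds hold for $E[C(\theta)]-\bar S_T(B)$.*

The limit $C^\star$ exceeds $E[C(\theta)]$, the value for a perfect estimate. This is because (1) allows an estimator to report the worst states as good ones. That $C^\star$ is the largest possible mean of a posterior $\gamma$-quantile is known from information design [10], [11]. The throughput statement shows that the plateau does not depend on this feature of (1).

The next theorem shows that both hiddenness and scheduling are needed for the plateau.

**Theorem 2.2.** *Let the family satisfy (A1)–(A3).*

*(i) If it is visible, then $C^\star-\bar C_T(B)=O\big(2^{-B}+\sqrt{\log T/T}\big)$, uniformly in $B\ge1$.*

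*(ii) Suppose instead that $N$ is a stopping time chosen by the receiver, and that the transmitter learns only $N$. Then, for hidden and visible families alike, a mean rate $C^\star-O\big(\sqrt{\log T/T}\big)$ is achievable under (1).*

## 3. Proof of the Coding Theorem

### 3.1 Divergence and Feedback Bound the Estimate

The following inequality is the main tool. Its proof is in the Appendix.

**Lemma 3.1.** *Let $q$ be a positive PM on a finite set $\mathscr U$. Let $K,K'$ be channels from $\mathscr U$ to $\mathscr Y$ with entries at least $\kappa>0$, such that*

$$qK=qK',\qquad \max_{u,y}|K(y|u)-K'(y|u)|\le\delta\le\kappa^2/6.$$

*Let $U^N$ have any law $\nu$. Pass it memorylessly through $K$ or $K'$, and let $F$ be a function of the output with at most $2^B$ values. The two resulting laws of $(U^N,F)$ satisfy*

$$D(P_{U^NF}\,\|\,P'_{U^NF})\le36\,\kappa^{-4}\delta^2\,\big[D(\nu\|q^N)+B\big]. \tag{3}$$

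The length $N$ does not appear in the bound. To apply it, we express a range of states as degraded versions of a better state.

**Lemma 3.2.** *(i) The function $C$ is Lipschitz on $\Theta$, and $\Psi(r)=\Pr(C(\theta)\le r)$ is continuous. The equation $\Psi(c)=\gamma$ has a unique solution, with $\min C<c<\max C$. The function $\Psi$ is bi-Lipschitz near $c$.*

*(ii) For a hidden family there are open balls $\mathcal B_*,\mathcal B\subset\Theta$, a vector $v$, and $\zeta,\kappa\in(0,1)$ with the following properties.*

* *$C\ge c+\zeta$ on both balls.*
* *$Q_{\theta+v}=Q_\theta$ for all $\theta$, and the directional derivative satisfies $\partial_vC\le-1$ on $\mathcal B$.*
* *For $\theta_*\in\mathcal B_*$ and $\theta\in\mathcal B$, we have $W_\theta=W_{\theta_*}K_{\theta_*,\theta}$. Here $K_{\theta_*,\theta}$ is a channel with entries at least $\kappa$, and is Lipschitz in $\theta$ uniformly in $\theta_*$.*

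### 3.2 Converse Part

Fix a $(T,B)$-scheme for a hidden family. We treat the two criteria together.

* Under (1), put $G=\{e(\hat\theta,\theta)\le\epsilon\}$, $z=c$ and $\Delta=C^\star-E[R]$.
* For throughput, put $G=\mathcal S$, $z=0$ and $\Delta=E[C(\theta)]-E[R\,1_{\mathcal S}]$.

Let $g=\max\{\Delta,T^{-1/2}\}$. A subscript $\theta$ denotes conditioning on the state. In both cases, every nonnegative function $u$ satisfies

$$(1-\epsilon)E_\theta[u(R)1_G]\le E_\theta[u(R)1_{\mathcal S}]. \tag{4}$$

*Step 1: the rate seldom exceeds capacity.* We use the standard change-of-measure converse [12]. Let $\mathcal S_k$ be the event that the decoder's output begins with the first $k$ bits of $M$. If $Y^T$ were drawn from a positive PM $\tilde Q$ independently of $(M,\omega)$, this event would have probability at most $2^{-k}$. Hence, for $t>0$,

$$\Pr\nolimits_\theta\Big(\mathcal S_k,\ \log\frac{\prod_iW_\theta(Y_i|X_i)}{\tilde Q(Y^T)}\le k-t\Big)\le2^{-t}. \tag{5}$$

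By (A2), $D(W_\theta(\cdot|x)\|Q_\theta)=C(\theta)$ for every $x$. Thus

$$Z=\sum_{i=1}^T\Big[\log\frac{W_\theta(Y_i|X_i)}{Q_\theta(Y_i)}-C(\theta)\Big]$$

is a sum of uniformly bounded martingale differences, whatever the feedback. Take $\tilde Q=Q_\theta^T$, $k=\lceil T(C(\theta)+r)\rceil$ and $t=Tr/2$. Azuma's inequality gives a constant $0<a_3\le1/2$ such that

$$\Pr\nolimits_\theta(\mathcal S,\ R\ge C(\theta)+r)\le2^{-Tr/2}+2^{-a_3Tr^2},\qquad r>0. \tag{6}$$

Integrating over $r$ and using (4), we obtain $E_\theta[(R-C(\theta))^+1_G]=O(T^{-1/2})$, uniformly in $\theta$.

*Step 2: a small gap forces an accurate rate.* Write $C=C(\theta)$. Under (1),

$$E[(R-c)^+1_G]\ge(1-\gamma)(E[R]-c),\qquad E(C-c)^+=(1-\gamma)(C^\star-c).$$

Therefore $E(C-z)^+-E[(R-z)^+1_G]\le g$. For throughput this inequality is immediate. By Step 1, the nonnegative variable

$$\ell=(C-z)^+-1_G\,(\min\{R,C\}-z)^+$$

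has mean $O(g)$. Where $C\ge c+\zeta$, we have $\ell\ge\zeta$ on $G^c$ and $\ell\ge\min\{(C-R)^+,\zeta\}$ on $G$. Define

$$\lambda(\theta)=\Pr\nolimits_\theta(G^c)+E_\theta\big[1_G\min\{|R-C(\theta)|,1\}\big].$$

The last bounds, Step 1 and the lower bound on $\psi$ give

$$\int_{\mathcal B_*\cup\mathcal B}\lambda(\theta)\,d\theta=O(g). \tag{7}$$

By Markov's inequality, for $0<r\le1$,

$$\Pr\nolimits_\theta\big(G^c\text{ or }|R-C(\theta)|>r\big)\le\lambda(\theta)/r. \tag{8}$$

*Step 3: $g$ is at least a constant times $2^{-B}$.* For fixed $(M,\omega)$, the rate takes at most $2^B$ values. Since $\partial_vC\le-1$, the states in $\mathcal B$ whose capacity is within $r$ of one of these values have volume $O(2^Br)$.

Take $r$ to be a small constant times $2^{-B}$. Then $\int_{\mathcal B}\Pr_\theta(|R-C(\theta)|>r)\,d\theta$ is at least half the volume of $\mathcal B$. By (7) and (8), $r=O(g)$.

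It remains to bound $g$ below by the second term of $\rho$. This is immediate if $g>T^{-1/4}$, so assume $g\le T^{-1/4}$.

*Step 4: at a good state, the first-phase output has small divergence.* By (7), choose $\theta_*\in\mathcal B_*$ with $\lambda(\theta_*)=O(g)$. Put $\beta=(1-\epsilon)/4$. By (8) and (4), there is $r=O(g)$ such that

$$\Pr\nolimits_{\theta_*}(\mathcal S_k)\ge2\beta,\qquad k=\lceil T(C(\theta_*)-r)\rceil.$$

Let $\mu$ be the law of $Y^N$ under $\theta_*$. Put $q=Q_{\theta_*}$ and $\imath=\log(\mu/q^N)$. Apply (5) with $\tilde Q=\mu\times q^{T-N}$. The logarithm in (5) then equals $TC(\theta_*)+Z-\imath(Y^N)$.

Choose constants $s,t$ with $\Pr_{\theta_*}(Z>s\sqrt T)\le\beta/2$ and $2^{-t}\le\beta/2$. Set

$$\mathcal E=\{y^N:\imath(y^N)\le Tr+s\sqrt T+t\}.$$

If $Y^N\notin\mathcal E$ and $Z\le s\sqrt T$, the logarithm is at most $k-t$. Hence $\Pr_{\theta_*}(\mathcal S_k,\,Y^N\notin\mathcal E)\le\beta$. It follows that

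$$\mu(\mathcal E)\ge\beta,\qquad D\big(\mu(\cdot|\mathcal E)\,\|\,q^N\big)\le Tr+s\sqrt T+t+\log(1/\beta)=O(Tg). \tag{9}$$

*Step 5: two nearby states must be distinguished.* Let $A$ be a large constant, chosen below. The constants $a_4,a_5$ and those implicit in this step do not depend on $A$ or $b$.

Average (7) over the ball concentric with $\mathcal B$ and of half its radius. For large $T$, this gives states $\theta$ and $\theta'=\theta+2Agv$ in $\mathcal B$ with

$$\lambda(\theta)+\lambda(\theta')\le a_4g,\qquad C(\theta')\le C(\theta)-2Ag.$$

Let $\mathcal A=\{R\ge C(\theta)-Ag\}$. If $A\ge2a_4/\beta$, then (8), (4) and (6) give

$$\Pr\nolimits_\theta(\mathcal A^c)\le\beta/2,\qquad \Pr\nolimits_{\theta'}(\mathcal A)\le a_4g+\frac{2}{1-\epsilon}\,2^{-a_3A^2Tg^2}. \tag{10}$$

Realize the first phase as a cascade $X^N\to U^N\to Y^N$. The first channel is $W_{\theta_*}$. The second is $K=K_{\theta_*,\theta}$ or $K'=K_{\theta_*,\theta'}$. The law of $(M,\omega,U^N)$ is the same in both cases, and $U^N\sim\mu$. Moreover,

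$$qK=Q_\theta=Q_{\theta'}=qK',\qquad \max|K-K'|=O(Ag).$$

Condition on $U^N\in\mathcal E$. By (9) and (10), $\mathcal A$ now has probability at least $1/2$ under $\theta$, and at most $\Pr_{\theta'}(\mathcal A)/\beta$ under $\theta'$.

The event $\mathcal A$ is determined by $(M,\omega,F)$. The conditional law of $(M,\omega)$ given $(U^N,F)$ is the same under both states. Hence the binary divergence between these two probabilities is at most the left side of (3), with $\nu=\mu(\cdot|\mathcal E)$. Lemma 3.1 and (9) bound it by $O(A^2g^2(Tg+B))$. Using $d(p\|p')\ge p\log(1/p')-1$, we obtain

$$\min\big\{\log(1/g),\ a_3A^2Tg^2\big\}\le a_5+a_5A^2g^2(Tg+B). \tag{11}$$

Choose $b\le a_3/(4a_5)$. For $B\le bT$ and large $T$, this gives $a_5(Tg+B)\le a_3T/2$. Also choose $A$ so that $a_3A^2>2a_5$. Since $Tg^2\ge1$, the second entry of the minimum in (11) exceeds the right side. The first entry must therefore satisfy the inequality.

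As $\log(1/g)\ge\frac14\log T$, we conclude that $g^2(Tg+B)$ is at least a constant times $\log T$. Together with Step 3, this gives $g\ge a_1\rho(T,B)$. For $B\le bT$ and large $T$, this bound exceeds $T^{-1/2}$, so $g=\Delta$. The converse is proved. ∎

### 3.3 Direct Part

We first build a scheme that tracks capacity, and then modify its estimate to meet (1). For the throughput statement, replace $c$ by $\min_\Theta C$ in this subsection. Put $C_c(\theta)=\max\{C(\theta),c/2\}$.

There are four constructions. In each, the first phase encodes the first $k_0$ message bits, and $h$ is the resolution of the rate. The constant $a$ is large, and $b$ is small enough that $k_0\le cT/4$ for large $T$.

| Construction | $N$ | $k_0$ | $h/a$ |
|---|---|---|---|
| (a) Pilots | $\lceil(T^2\log T)^{1/3}\rceil$ | $0$ | $2^{-B}+(\log T/T)^{1/3}$ |
| (b) Echo, for $T^{2/3}\le B\le bT$ | $\lfloor B/\log\lvert\mathscr Y\rvert\rfloor$ | $\lceil N\log\lvert\mathscr X\rvert\rceil$ | $(\log T/B)^{1/2}$ |
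| (c) Blind, for visible families | $\lfloor bT\rfloor$ | $\lceil N\log\lvert\mathscr X\rvert\rceil$ | $2^{-B}+(\log T/T)^{1/2}$ |
| (d) Stop signal | random | $\lfloor cT/4\rfloor$ | $(\log T/T)^{1/2}$ |

We show that each construction has gap $O(h)$. We may assume that $h$ is below any fixed positive constant, since otherwise rate zero suffices.

**Lemma 3.3.** *In each case, for large $T$, there is a deterministic scheme in which the transmitter obtains a label $J$ and sends $k_J=\lfloor T(J-4h)\rfloor$ bits. There are at most $\sqrt T$ labels, all in $[0,\log|\mathscr X|]$. The event*

$$\mathcal F=\{|J-C_c(\theta)|>2h\}\cup\{C(\theta)\ge c/2\text{ and decoding fails}\}$$

*has probability at most $T^{-3}$.*

*Proof.* The labels are the multiples of $h$ in $[c/2-h,\log|\mathscr X|]$. There are at most $\sqrt T$ of them, and at most $2^B$ in cases (a) and (c). Since $h$ is small, $k_j\ge k_0$ for every label $j$.

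*Codebooks.* Draw a first-phase word for each string in $\{0,1\}^{k_0}$. Draw a second-phase word for each pair $(j,m)$ with $m\in\{0,1\}^{k_j}$. All symbols are i.i.d. with law $P$, and the words are truncated to the lengths of the two phases. Define

$$\sigma(\mathbf x,\mathbf y)=\max_{\theta'\in\Theta}\sum_i\log\frac{W_{\theta'}(y_i|x_i)}{Q_{\theta'}(y_i)},\qquad \tau=(|\mathscr X||\mathscr Y|+5)\log(T+1).$$

The maximizer can be chosen as a function of the joint type. For fixed $\mathbf y$ and $\theta'$, the product of the ratios has mean one when $\mathbf X$ is i.i.d. $P$. Summing over joint types and applying Markov's inequality, a word independent of $\mathbf y$ satisfies

$$\Pr(\sigma(\mathbf X,\mathbf y)\ge k+\tau)\le2^{-k}T^{-5}. \tag{12}$$

By Hoeffding's inequality, outside an event of probability $O(T^{-4})$, the first $n$ input-output pairs of either phase have joint type within $O(\sqrt{\log T/n})$ of $P\times W_\theta$, for all $n$. We work outside this event.

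The summands in $\sigma$ are bounded. Their mean under $P\times W_\theta$ is at most $C(\theta)$, with equality at $\theta'=\theta$. Thus the transmitted word satisfies

$$\sigma=nC(\theta)+O(\sqrt{T\log T}) \tag{13}$$

on each of these segments, and also on the whole block with $n=T$.

*Estimation.* In (a), the receiver knows the only first-phase word and computes the joint type. In (b), it returns $Y^N$ verbatim, and the transmitter computes the joint type. In (c), the receiver computes the output type.

In each case, the expected type is an injective affine function of $\theta$. A least-squares fit over $\Theta$ therefore has error $O(\sqrt{\log T/N})$. Let $\hat C$ be the value of $C_c$ at the fitted state.

In (d), the receiver stops when some first-phase word has $\sigma\ge k_0+\tau$, or at time $\lfloor T/2\rfloor$. By (12), a wrong word causes a stop with probability at most $T^{-4}$. At this cost, we may analyse the scheme as if only the transmitted word were tested. Then (13) gives

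$$NC_c(\theta)=k_0+O(\sqrt{T\log T}).$$

Let $\hat C$ be $k_0/N$, clipped to $[c/2,\log|\mathscr X|]$.

In all four cases, $|\hat C-C_c(\theta)|\le h$ if $a$ is large. Obtain $J$ by rounding $\hat C$ down to a multiple of $h$. In (a) and (c), $J$ is the feedback message. The transmitter then sends the second-phase word indexed by $J$ and the first $k_J$ message bits.

*Decoding.* The decoder accepts $(j,m)$ if both of the following hold:

* its concatenated word has $\sigma\ge k_j+\tau$;
* its second-phase word has $\sigma\ge k_j-k_0+\tau$.

It outputs $m$ if exactly one pair is accepted.

For each $j$, there are at most $2^{k_j}$ candidates with a wrong $k_0$-bit prefix. Their entire words are independent of the output. There are at most $2^{k_j-k_0}$ wrong candidates with the correct prefix. Given the message and the first phase, their second-phase words are independent of the output. By (12), the probability of accepting any wrong candidate is $O(T^{-4})$.

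If $C(\theta)\ge c/2$, then $k_J\le T(C(\theta)-2h)$. In all four cases, we also have $NC(\theta)-k_0\le Th$. By (13), the true candidate passes both tests when $a$ is large.

Thus $\Pr(\mathcal F)=O(T^{-4})$ on average over the codebooks and the prior. Fix codebooks attaining at most this average. ∎

For throughput, $C_c=C$, and Lemma 3.3 gives $E[R\,1_{\mathcal S}]\ge E[C(\theta)]-O(h)$.

To meet (1), put $t=c-Ah$, where $A$ is a large constant. Since $h$ is small, we may assume that $t-2h>c/2$ and that $[t-2h,c+2h]$ lies where $\Psi$ is bi-Lipschitz. Define

$$\mathcal J=\{j\ge t:\Pr(J=j)\ge T^{-2}\},\qquad H=\{J\in\mathcal J\},\qquad \pi_j=\Pr(J=j\mid H).$$

On $H$, the transmitter declares $\hat\theta=J$ and proceeds as in Lemma 3.3. On $H^c$, it draws $\hat\theta$ independently from $\pi$ and sends arbitrary symbols. The number of bits is $k(j)=k_j$. For $j\in\mathcal J$, we have $\Pr(\hat\theta=j)=\pi_j\ge T^{-2}$.

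Let $\Theta_1=\{\theta:C(\theta)<t-2h\}$. The events $H$ and $\theta\in\Theta_1$ together imply $\mathcal F$. Therefore

$$\Pr(\hat\theta=j,\ \theta\in\Theta_1)\le\pi_j\Psi(t)+T^{-3}.$$

Outside $\Theta_1$, a decoding error on $H$ implies $\mathcal F$. The discarded labels $j\ge t$ have total probability at most $T^{-3/2}$, so

$$\Pr(H^c,\ \theta\notin\Theta_1)\le\Psi(t+2h)-\Psi(t-2h)+T^{-3}+T^{-3/2}=O(h).$$

By Markov's inequality,

$$\Pr\big(\hat\theta=j,\ \theta\notin\Theta_1,\ e(\hat\theta,\theta)>\epsilon\big)\le\epsilon^{-1}\big[\pi_j\,O(h)+T^{-3}\big].$$

Adding the two contributions and dividing by $\pi_j$ gives

$$\Pr\big(e(\hat\theta,\theta)>\epsilon\mid\hat\theta=j\big)\le\Psi(c-Ah)+O(h),$$

with an implied constant independent of $A$. By Lemma 3.2(i), this is at most $\gamma$ for large $A$. Hence (1) holds.

With $A$ fixed, $H$ differs from $\{C(\theta)\ge c\}$ by an event of probability $O(h)$. Also, $|J-C(\theta)|\le2h$ on $H\setminus\mathcal F$. Thus

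$$E[R]=E[J\mid H]-O(h)\ge C^\star-O(h).$$

Constructions (a) and (b) give the upper bounds in Theorem 2.1. Constructions (c) and (d) give Theorem 2.2. ∎

## 4. Example and Discussion

Consider a BSC whose crossover probability is uniform on an interval $[p_0,p_1]\subset(0,1/2)$. The input $P$ and every $Q_\theta$ are uniform, and (A3) holds at crossover probability $1/2$. Theorem 2.1 gives three regimes, for both the mean outage rate and the throughput.

| Feedback bits | Order of the gap | Attained by |
|---|---|---|
| $1\le B\le\frac13\log(T/\log T)$ | $2^{-B}$ | pilots and a coarse rate report |
| $\frac13\log(T/\log T)\le B\le(T^2\log T)^{1/3}$ | $(\log T/T)^{1/3}$ | pilots and a fine rate report |
| $(T^2\log T)^{1/3}\le B\le bT$ | $(\log T/B)^{1/2}$ | coded data and an echo of the outputs |

The plateau has a simple interpretation. A scheme with gap $g$ can afford a divergence of order $Tg$ in its first phase. By Lemma 3.1, it then resolves the state no better, in order, than $Tg+B$ pilots would. Additional feedback matters only when $B$ becomes comparable with the number of pilots that the scheme could already afford.

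The timing of feedback can matter much more than its length. By Theorem 2.2(ii), one stop signal attains a gap $O(\sqrt{\log T/T})$. This uses the familiar rateless principle [5], [6], and the stopping time itself carries the estimate. By Theorem 2.1, a scheduled message needs a number of bits proportional to $T$ to attain the same order.

## 5. Conclusions

We have optimized the mean estimation-induced outage rate over all ways of acquiring an estimate with one scheduled feedback message. For hidden families satisfying (A1)–(A3), we determined its limit and the exact order of the gap, jointly in $T$ and $B\le bT$. Pilots are order-optimal until the feedback length reaches $(T^2\log T)^{1/3}$ bits.

We have not determined the leading constants, or proved converses for Theorem 2.2. Families whose optimal input varies with the state, and schemes with several scheduled messages, also lie outside these results.

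## Appendix A. Auxiliary Results

### Proof of Lemma 3.1

The reduction to a test of independence follows [9]. The inequality in the second step is a form of the symmetric strong data-processing inequality of Liu, Cuff and Verdú [13], which we prove for an arbitrary input law. We may assume $\delta>0$.

*Reduction to independence.* Put $Q=qK=qK'$ and $\xi=\delta/\kappa^2\le1/6$. Write $\mathbf 1Q$ for the channel whose rows all equal $Q$. Define

$$K_0=\frac{K'-\kappa\mathbf 1Q}{1-\kappa},\qquad V=\mathbf 1Q+\frac{K-K'}{\kappa}.$$

Both are channels, $qV=Q$, and $|V(y|u)/Q(y)-1|\le\xi$. Moreover,

$$K=(1-\kappa)K_0+\kappa V,\qquad K'=(1-\kappa)K_0+\kappa\mathbf 1Q.$$

Let $\mathcal I$ be the random set of coordinates that use $K_0$. Reveal $(\mathcal I,U_{\mathcal I},Y_{\mathcal I})$. This can only increase the divergence, and the revealed variables have the same law under both hypotheses. Condition on their values, and write $U^n,Y^n$ for the remaining coordinates.

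Under the first hypothesis, $Y^n$ is the output of $V$. Under the second, it has law $Q^n$ and is independent of $U^n$. The conditional divergence of $(U^n,F)$ is therefore

$$I(U^n;F)+D(P_F\|P_F')\le\mathsf R,\qquad \mathsf R:=I(U^n;F)+D(P_{Y^n}\|Q^n).$$

From here on, all information quantities refer to the first hypothesis. We will show that

$$\mathsf R\le\eta\,\mathsf S,\qquad \mathsf S:=I(Y^n;F)+D(P_{U^n}\|q^n),\qquad \eta=36\xi^2\le1. \tag{14}$$

This suffices, since $I(Y^n;F)\le B$ and the chain rule bounds the mean of $D(P_{U^n}\|q^n)$ by $D(\nu\|q^N)$.

*One coordinate.* Suppose that all rows of a channel $L$ are within relative error $\xi'\le1/2$ of one PM. The $\chi^2$ bound and Pinsker's inequality give, for any input PMs $p,p'$,

$$D(pL\|p'L)\le(\log e)\,\frac{\xi'^2\|p-p'\|_1^2}{1-\xi'}\le4\xi'^2D(p\|p'). \tag{15}$$

This applies to $V$ with $\xi'=\xi$. It also applies to the backward channel of $V$ under any input PM. Indeed, its rows are within relative error $2\xi/(1-\xi)\le3\xi$ of that PM.

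Put $O_i=(U^{i-1},Y_{i+1}^n)$. Define

$$r_i=I(F;U_i|O_i)+D(P_{Y_i|O_i}\|Q),\qquad s_i=I(F;Y_i|O_i)+D(P_{U_i|O_i}\|q),$$

where the divergences are averaged over $O_i$.

Given $O_i$, the channel from $U_i$ to $Y_i$ is $V$. Also, $F$ and $U_i$ are independent given $(O_i,Y_i)$, because $Y^{i-1}$ is generated from $U^{i-1}$ by independent noise. Apply (15) to the backward channel for the mutual information terms, and to $V$ for the divergence terms. This yields $r_i\le\eta s_i$.

*Summing over coordinates.* Let

$$\Phi_i=D\big(P_{U^iY_{i+1}^n}\,\|\,q^i\times Q^{n-i}\big)-I(F;U^i,Y_{i+1}^n).$$

The chain rule gives $\Phi_i-\Phi_{i-1}=s_i-r_i$. Hence

$$\mathsf S-\mathsf R=\Phi_n-\Phi_0=\sum_i(s_i-r_i).$$

The chain rule also gives

$$I(F;U^n)\le\sum_i\big[I(F;U_i|O_i)+I(Y_{i+1}^n;U_i|U^{i-1})\big],$$

$$D(P_{Y^n}\|Q^n)=\sum_i\big[D(P_{Y_i|O_i}\|Q)-I(U^{i-1};Y_i|Y_{i+1}^n)\big].$$

When these are added, the last terms cancel by the Csiszár sum identity [14]. Thus $\mathsf R\le\sum_ir_i$, and

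$$\mathsf S-\mathsf R\ge(\eta^{-1}-1)\sum_ir_i\ge(\eta^{-1}-1)\,\mathsf R.$$

This proves (14). ∎

### Proof of Lemma 3.2

(i) By (A1) and (A2), $C(\theta)=I(P,W_\theta)$ is convex on $\Theta$ and extends analytically to a neighbourhood of it. In particular, it is Lipschitz.

The polynomial $\det(W_\theta W_\theta^{\mathsf T})$ is not identically zero. Thus $W_\theta$ has full row rank, and positive capacity, for almost every $\theta$. Moving such an interior point slightly towards $\theta_0$ strictly decreases $C$, by convexity and (A3). Hence $C$ is nonconstant, and its level sets have measure zero.

It follows that $\Psi$ is continuous and strictly increasing on $[\min C,\max C]$. This proves the assertions about $c$.

By the Brunn–Minkowski inequality, $r\mapsto\operatorname{vol}\{\theta\in\Theta:C(\theta)\le r\}^{1/d}$ is concave on this interval. It is also strictly increasing, so it is bi-Lipschitz near the interior point $c$. The bounds on $\psi$ give the same property for $\Psi$.

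(ii) Choose $v\ne0$ with $Q_{\theta+v}=Q_\theta$. Along a line parallel to $v$, the output entropy is constant and the conditional entropy is strictly concave. Hence $C$ is strictly convex on each such line, and $\partial_vC\ne0$ almost everywhere.

Choose an interior point $\theta_1$ with full row rank, $C(\theta_1)>c$ and $\partial_vC(\theta_1)\ne0$. Rescale $v$ so that this derivative equals $-2$. For small $\alpha>0$, the point $\theta_2=(1-\alpha)\theta_1+\alpha\theta_0$ is interior, with $C(\theta_2)>c$ and $\partial_vC(\theta_2)<-1$. Moreover,

$$W_{\theta_2}=W_{\theta_1}K^\circ,\qquad K^\circ=(1-\alpha)\,\mathrm{Id}+\alpha\mathbf 1Q_0,$$

and $K^\circ$ has positive entries. For $\theta_*$ near $\theta_1$, set

$$K_{\theta_*,\theta}=K^\circ+W_{\theta_*}^{\mathsf T}\big(W_{\theta_*}W_{\theta_*}^{\mathsf T}\big)^{-1}\big(W_\theta-W_{\theta_*}K^\circ\big).$$

This matrix has unit row sums and satisfies $W_{\theta_*}K_{\theta_*,\theta}=W_\theta$. It is smooth in both states and equals $K^\circ$ at $(\theta_1,\theta_2)$. Sufficiently small balls $\mathcal B_*$ around $\theta_1$ and $\mathcal B$ around $\theta_2$ have all the required properties. ∎
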